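# Multiple Support Recovery Using a Single Measurement Matrix

Claude

*Autonomous unpublished manuscript*

## Abstract

In multiple support recovery, each of $n$ unlabeled samples in $\mathbb R^d$ is supported on one of $\ell$ unknown disjoint sets of size $k$, and the sets must be found from $m<k$ linear measurements per sample. Known guarantees draw a fresh measurement matrix for every sample. We ask what happens when one Gaussian matrix is used throughout, and answer this for fixed $\ell\ge2$ and $m=k^{\alpha+o(1)}$ with $\alpha<1/2$. Let $r$ be the first order above $1/\alpha$ at which the law of the nonzero entries has a nonzero cumulant. If the supports are fixed before the matrix is drawn, the sample complexity is $\tilde\Theta(k^{r+1}/m^{r+2})$. If the matrix must serve all supports at once, it is $\tilde\Theta(k^{2r-1}/m^{2r})$. Uniform recovery is therefore more expensive by the polynomial factor $(k/m)^{r-2}$. The upper bounds hold for exact recovery, and the lower bounds hold even for approximate recovery.

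## 1 Introduction

We consider *multiple support recovery*, a problem posed by Ramesh, Murthy and Tyagi [1]. Each of the independent samples $X_1,\dots,X_n\in\mathbb R^d$ is supported on one of $\ell$ unknown disjoint sets $S_1,\dots,S_\ell$ of size $k$. We see $m<k$ linear measurements of each sample, but not its label, and we want to find the sets.

In [1], every sample is measured by its own random matrix, and the estimator relies on averaging over these matrices. A sensor array or a fixed acquisition device has only one matrix, so that $Y_i=\Phi X_i$. How many samples are needed then?

This raises a second question. We may ask that a random $\Phi$ work for supports fixed in advance (*non-uniform* recovery), or that it work for all supports at once (*uniform* recovery). Do these cost the same? We answer both questions for $m\ll\sqrt k$.

### 1.1 Prior work

With independent matrices, one support can be recovered from $\Theta((k/m)^2\log d)$ samples [2], and $\ell$ supports can be recovered approximately from $\tilde O((k\ell/m)^4)$ samples [1]. Both guarantees are non-uniform.

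With a common matrix, most work concerns one support. Covariance methods handle $k$ up to order $m^2$ [3, 4]. It is well known in array processing and independent component analysis that higher cumulants resolve more sources than the covariance does [5, 6], and we borrow this idea. Those methods need independent sources. In a mixture of supports the coordinates are dependent, and the cumulants acquire cross terms that can exceed the signal.

Work on mixtures with sparse parameter vectors [7, 8] uses different observation models, in which the sparse vectors are fixed. We know of no earlier bound for several supports measured by one matrix with $m\ll\sqrt k$.

### 1.2 Contributions and Techniques

Theorem 1 determines both sample complexities up to logarithmic factors, for every non-Gaussian subgaussian prior with a bounded density. Both rates have the form $(k/m)^r/\Delta^2$. The first factor reflects the weak effect of one coordinate on the cumulant of order $r$. The quantity $\Delta$ measures how much the mixture components differ, and hence how much a sample reveals about its label.

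For supports independent of $\Phi$, the component covariances differ and $\Delta^2\approx m^2/k$. Supports chosen after seeing $\Phi$ can have almost equal cumulants below order $r$, and then $\Delta^2\approx m^r/k^{r-1}$.

The difficulty in the upper bound is the cross terms. We observe that they have bounded partition rank [9], while every flattening of the signal tensor has small operator norm (it is "eigenregular" in the sense of [10]). We show that a tensor of the first kind, however large, cannot cancel one of the second kind.

For the lower bounds we match low-order cumulants by pigeonhole, as Regev and Vijayaraghavan [11] do for moments of Gaussian mixtures. A theorem of Frankl and Rödl [12] then supplies exponentially many hard instances with a common union. A local limit argument converts closeness of cumulants into closeness of distributions.

### 1.3 Organization

Section 2 gives the model and the main result. Section 3 describes the estimator and Section 4 analyzes it. Section 5 proves the lower bounds. Appendices A and B contain the remaining proofs, and Appendix C states the published results (F1)–(F4) that we use.

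### 1.4 Notation

Throughout, $k$ is large and $\eta=\sqrt{m/k}$. The symbols $c,C$ denote positive constants depending only on the fixed parameters $\ell,\alpha,\beta,\nu$ below, and $\Lambda$ denotes a factor $(\log k)^C$. All three may change from line to line. We write $\|\cdot\|$ for the Euclidean norm of a vector or tensor, and $H^2(P,Q)=\int(\sqrt p-\sqrt q)^2$.

A *flattening* of a tensor is the matrix obtained by splitting its modes into two nonempty groups. A tensor has *partition rank* at most $R$ if it is a sum of $R$ tensors, each having some flattening of rank at most one.

## 2 Problem formulation and main result

Fix $\ell\ge2$, $\alpha\in(0,1/2)$ and $\beta>1$. Let $m=k^{\alpha+o(1)}$ and $(\ell+2)k\le d\le k^\beta$. Let $\Sigma$ be the set of tuples $\mathbf S=(S_1,\dots,S_\ell)$ of disjoint $k$-subsets of $[d]$.

**Assumption 1.** The samples are independent. Each has a uniformly random label $j\in[\ell]$, vanishes outside $S_j$, and has i.i.d. entries with law $\nu$ on $S_j$. The law $\nu$ is known, subgaussian and not Gaussian. It has mean zero, variance one and a bounded density.

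**Assumption 2.** We observe $\Phi$ and $Y_i=\Phi X_i$, $i\in[n]$, where $\Phi\in\mathbb R^{m\times d}$ has i.i.d. $\mathcal N(0,1/m)$ entries.

Let $\kappa_q$ be the $q$th cumulant of $\nu$. We exclude the boundary case in which $1/\alpha$ is an integer and $\kappa_{1/\alpha}\neq0$, and put
$$r=\min\{q>1/\alpha:\ \kappa_q\ne0\}\ \ge 3 .$$
This is finite by Marcinkiewicz's theorem [13], which says that a characteristic function of the form $\exp(\text{polynomial})$ is Gaussian.

Define $\operatorname{dist}(\mathbf S,\mathbf S')=\min_\sigma\sum_j|S_j\triangle S'_{\sigma(j)}|$, where $\sigma$ ranges over permutations of $[\ell]$. For an estimator $\hat{\mathbf S}$ and a tolerance $\varepsilon$, let
$$\operatorname{err}(\Phi,\mathbf S)=\Pr{}_{\mathbf S}\big(\operatorname{dist}(\hat{\mathbf S},\mathbf S)>\varepsilon k\mid\Phi\big).$$

**Definition 1.** The *non-uniform sample complexity* $n^*$ is the least $n$ for which some estimator has $\max_{\mathbf S\in\Sigma}\mathbb E_\Phi\operatorname{err}(\Phi,\mathbf S)\le1/4$. The *uniform sample complexity* $n^*_{\rm u}$ is the least $n$ for which some estimator has $\mathbb E_\Phi\max_{\mathbf S\in\Sigma}\operatorname{err}(\Phi,\mathbf S)\le1/4$.

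**Theorem 1.** *Under Assumptions 1 and 2, for every $\varepsilon\in[0,1/2]$,*
$$c\,\frac{k^{r+1}}{m^{r+2}}\le n^*\le\frac{k^{r+1}}{m^{r+2}}(\log k)^C,
\qquad
c\,\frac{k^{2r-1}}{m^{2r}}\le n^*_{\rm u}\le\frac{k^{2r-1}}{m^{2r}}(\log k)^C .$$

The table gives examples, up to logarithmic factors.

| Prior | Range of $\alpha$ | $r$ | $n^*$ | $n^*_{\rm u}$ |
|---|---|---|---|---|
| $\kappa_3\ne0$ | $(1/3,1/2)$ | 3 | $k^4/m^5$ | $k^5/m^6$ |
| Uniform on an interval | $(1/4,1/2)$ | 4 | $k^5/m^6$ | $k^7/m^8$ |
| Uniform on an interval | $(1/6,1/4)$ | 6 | $k^7/m^8$ | $k^{11}/m^{12}$ |

*Remark 1.* For $r=3$, $n^*$ is smaller than the $\tilde O(k^4/m^4)$ guarantee of [1] for fresh matrices. For $r\ge4$ it is polynomially larger, so the independence of the matrices cannot be dropped from that guarantee.

*Remark 2.* The lower bounds never use $\kappa_r\ne0$. For Gaussian $\nu$ they therefore hold with every integer $r>1/\alpha$, and no polynomial number of samples suffices.

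## 3 The estimator

Let $P_{\mathbf S}$ be the law of one observation given $\Phi$, and let $p_{\mathbf S}$ be its density. We use maximum likelihood:
$$\hat{\mathbf S}\in\arg\max_{\mathbf S\in\Sigma}\prod_{i=1}^np_{\mathbf S}(Y_i).$$
The analysis rests on moment tensors, which take the place of the affinity matrix of [1].

Choose $2r$ disjoint blocks of $b=\lfloor m/2r\rfloor$ rows. Let $\phi_u^{(a)}$ be the part of column $u$ in block $a$, rescaled to have law $\mathcal N(0,I_b/b)$. Let $Y^{(a)}$ be the correspondingly rescaled part of an observation. For $D\subseteq[2r]$ and $w\in\mathbb R^d$, put
$$\phi_u^D=\bigotimes_{a\in D}\phi_u^{(a)},\qquad Y^D=\bigotimes_{a\in D}Y^{(a)},\qquad K_D(w)=\sum_uw_u\phi_u^D .$$
We write $K_D(S)$ when $w$ is the indicator of $S$, and $K_{D,U}$ for the matrix with columns $\phi_u^D$, $u\in U$.

Let $\mathbb E_S$ denote expectation given $\Phi$ for a sample with support $S$. The moment-cumulant formula gives
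$$\mu_D(S):=\mathbb E_SY^D=\sum_{\pi}\ \bigotimes_{E\in\pi}\kappa_{|E|}K_E(S),\tag{1}$$
where $\pi$ ranges over partitions of $D$, and $\mu_\emptyset=1$.

We use the blocks $A=\{1,\dots,r\}$ to detect coordinates and the blocks $B=\{r+1,\dots,2r\}$ to detect labels. The *signature* of a support is the list of tensors
$$F(S)=\big(\eta^{|E|}\mu_E(S)\big)_{E\subseteq B}.$$
Its entry for $E=\emptyset$ is $1$, so $\|F(S)\|\ge1$.

## 4 Analysis of the estimator

### 4.1 Moments and signatures

The next three lemmas are proved in Appendix A.

**Lemma 2 (Near-orthogonality).** *With probability $1-o(1)$, for all nonempty $D\subseteq[2r]$ and $U\subseteq[d]$,*
$$\|K_{D,U}^\top K_{D,U}-I\|_{op}\le o(1)+\Lambda(\sqrt x+x),\qquad x=|U|/m^{|D|}.$$

We work on this event throughout Section 4. On it,
$$\|K_{D,U}\|_{op}\le2+\Lambda\sqrt{|U|/m^{|D|}}.\tag{2}$$
Since $m^r\ge k^{1+c}$, we also have
$$\|K_D(w)\|\ge\|w\|/2\tag{3}$$
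when $|D|=r$ and $w$ is $O(k)$-sparse. The same holds when $|D|=2$ and $w$ is $m$-sparse.

**Lemma 3 (Moments and Hellinger distance).** *Every $k$-set $S$ has $\|F(S)\|\le\Lambda$. For all $\mathbf S,\mathbf S'\in\Sigma$ and $D\subseteq[2r]$,*
$$\eta^{|D|}\Big\|\sum_{j=1}^\ell\big(\mu_D(S_j)-\mu_D(S'_j)\big)\Big\|\le\Lambda\,H(P_{\mathbf S},P_{\mathbf S'}).$$

**Lemma 4 (Separation of signatures).** *Let $S,S'$ be $k$-sets and $s=|S\triangle S'|$.*

1. *Always, $\|F(S)-F(S')\|\ge\eta^r\sqrt s/\Lambda$.*
2. *If $s\le m$, then $\|F(S)-F(S')\|\ge\eta^2\sqrt s/2$.*
3. *If $S,S'$ are disjoint and fixed before $\Phi$ is drawn, then $\|F(S)-F(S')\|\ge m/\sqrt k$ with probability $1-o(1)$.*

### 4.2 The cross terms cannot cancel the signal

**Lemma 5.** *For every $R$ there is $\epsilon=\epsilon(r,R)>0$, independent of $b$, with the following property. If every flattening of $T\in(\mathbb R^b)^{\otimes r}$ has operator norm at most $\epsilon\|T\|$, then $\|T-Z\|\ge\epsilon\|T\|$ for every $Z$ of partition rank at most $R$.*

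*Proof.* Suppose not. Then there are unit tensors $T_j$ whose flattenings tend to zero in operator norm, and tensors $Z_j$ of partition rank at most $R$ with $\|T_j-Z_j\|\to0$. Put $N=2R+1$. Apply independent standard Gaussian matrices with $N$ rows along the $r$ modes, obtaining $\tilde T_j,\tilde Z_j\in(\mathbb R^N)^{\otimes r}$.

The entries of $\tilde T_j$ are orthonormal elements of the $r$th Wiener chaos. Each nontrivial self-contraction of the symmetric kernel of an entry is an average of terms that are either zero or a rearrangement of $M^\top M$, where $M$ is a flattening of $T_j$. We have $\|M^\top M\|\le\|M\|_{op}\to0$. By (F2), $\tilde T_j$ converges in law to a standard Gaussian tensor. So does $\tilde Z_j$, because $\mathbb E\|\tilde T_j-\tilde Z_j\|^2=N^r\|T_j-Z_j\|^2$.

However, $\tilde Z_j$ has partition rank at most $R$. Such tensors are covered by finitely many polynomial images of spaces of dimension at most $2RN^{r-1}<N^r$. They therefore lie in the zero set of a nonzero polynomial. This closed null set cannot carry the Gaussian limit. ∎

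**Lemma 6.** *For every integer $L\ge1$ there are constants $h,c>0$ such that the following holds. Let $U_1,\dots,U_L$ be disjoint sets of size at most $k$. Let $w$ vanish outside their union and satisfy $\theta_j\le|w_u|\le L\theta_j$ on $U_j$. If $Z$ has partition rank at most $L$, then*
$$\|K_A(w)+Z\|^2\ge c\sum_{j:\,|U_j|>h}|U_j|\,\theta_j^2 .$$

*Proof.* Put $h_0=1$. Choose integers $h_{i+1}>h_i$ with $10L^2/\sqrt{h_{i+1}}\le\epsilon(r,L+Lh_i)$, and let $h=h_{L+1}$. For some $i\le L$, no $|U_j|$ lies in $(h_i,h_{i+1}]$. Move the terms coming from sets of size at most $h_i$ into $Z$. Its partition rank is then at most $L+Lh_i$. Let $w'$ be the remaining part of $w$.

A flattening of $K_A(w')$ has the form $\sum_jK_{D,U_j}\operatorname{diag}(w_{U_j})K_{A\setminus D,U_j}^\top$, summed over the remaining sets. By (2), its operator norm is at most
$$\sum_jL\theta_j\Big(4+\Lambda\sqrt{|U_j|/m}+\Lambda|U_j|/m^{r/2}\Big)\le L^2\|w'\|\Big(\frac4{\sqrt{h_{i+1}}}+o(1)\Big).$$
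Here we used $\theta_j\sqrt{|U_j|}\le\|w'\|$ and $m^r\ge k^{1+c}$. By (3), $\|K_A(w')\|\ge\|w'\|/2$. So Lemma 5 applies and gives the claim. ∎

### 4.3 Recovering the supports

**Theorem 7.** *Let $\mathbf S\in\Sigma$ and $0<\Delta\le m/\sqrt k$. Suppose that $\|F(S_i)-F(S_j)\|\ge\Delta$ for all $i\ne j$. Then for every $\mathbf S'\in\Sigma$,*
$$H^2(P_{\mathbf S},P_{\mathbf S'})\ge\Lambda^{-1}\eta^{2r}\Delta^2\operatorname{dist}(\mathbf S,\mathbf S').$$

*Proof.* Write $H=H(P_{\mathbf S},P_{\mathbf S'})$. Let $S_0$ be the complement of $\bigcup_{i\ge1}S_i$. Put $F_0=0$ and $F_i=F(S_i)$ for $i\ge1$. Define $S'_0$ and $F'_j$ in the same way. The *cells* are the sets $U_{ij}=S_i\cap S'_j$ with $(i,j)\ne(0,0)$. Each has size at most $k$.

*Step 1. Bounding $H$ from below by a sum over cells.* We show that, for a constant $h$,
$$H^2\ge\Lambda^{-1}\eta^{2r}\sum_{|U_{ij}|>h}|U_{ij}|\,\|F_i-F'_j\|^2 .\tag{4}$$

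Let $t_a$, $a\in B$, be independent standard Gaussian vectors in $\mathbb R^b$, and put $t^E=\bigotimes_{a\in E}t_a$. Define
$$T(t)=\sum_{j=1}^\ell(\mathbb E_{S_j}-\mathbb E_{S'_j})\Big[Y^A\prod_{a\in B}\big(1+\eta\langle t_a,Y^{(a)}\rangle\big)\Big].$$
The entries of all the tensors $t^E$ together form an orthonormal system. Expanding the product and applying Lemma 3 with $D=A\cup E$ gives $\mathbb E_t\|T(t)\|^2\le\Lambda\eta^{-2r}H^2$.

Now expand each $\mu_{A\cup E}$ by (1). A partition that splits $A$ contributes a tensor of partition rank at most one after contraction with $t^E$. Every other partition has a block $A\cup E'$. Hence $T(t)=K_A(w)+Z$, where $Z$ has partition rank at most $C$, the vector $w$ vanishes outside the cells, and for $u\in U_{ij}$,
$$w_u=\sum_{E'\subseteq B}\kappa_{r+|E'|}\Big(\prod_{a\in E'}\eta\langle\phi_u^{(a)},t_a\rangle\Big)\sum_{E\subseteq B\setminus E'}f_{ij}^E,\qquad f_{ij}^E=\langle(F_i-F'_j)_E,t^E\rangle.\tag{5}$$

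With positive probability, $t$ satisfies all of the following for suitable constants:

- $\|T(t)\|^2\le\Lambda\eta^{-2r}H^2$, by Markov's inequality;
- $|\langle\phi_u^{(a)},t_a\rangle|\le\log k$ for all $u,a$, by the Gaussian tail bound;
- $|f_{ij}^E|\le C\|F_i-F'_j\|$ for all $i,j,E$, by Chebyshev's inequality;
- $|\sum_{E\subseteq B}f_{ij}^E|\ge c\|F_i-F'_j\|$ for all $i,j$, by (F1).

Fix such a $t$. Since $\kappa_r\ne0$ and $\eta\log k\to0$, the term $E'=\emptyset$ dominates (5). Thus $|w_u|$ is within constant factors of $\|F_i-F'_j\|$ on $U_{ij}$. Lemma 6 now gives (4).

*Step 2. Finding a cell with a large contribution.* Let $s=\operatorname{dist}(\mathbf S,\mathbf S')>0$. Call $(i,j)$ *close* if $\|F_i-F'_j\|<\Delta/2$. Signatures have norm at least $1$, so no pair with exactly one zero index is close. Each $j\ge1$ is close to at most one $i$.

Let $x$ be the total size of the cells that are not close. If $x<k$, every $i\ge1$ has a close partner. Closeness is then a bijection of $[\ell]$, and $s\le2x$. If $x\ge k$, then $s\le2\ell k\le2\ell x$. In both cases, some cell that is not close has size at least $s/(2\ell(\ell+1)^2)$. If this number exceeds $h$, the cell contributes at least $cs\Delta^2$ to the sum in (4).

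Otherwise $s\le C$. Then there are $i,j\ge1$ with $0<|S_i\triangle S'_j|\le C$, so $|U_{ij}|\ge k-C$. By Lemma 4(2), this cell contributes at least $ck\eta^4=cm^2/k\ge cs\Delta^2$. ∎

### 4.4 Proof of the upper bounds in Theorem 1

Under $\mathbf S$, the likelihood of $\mathbf S'$ is at least that of $\mathbf S$ with probability at most
$$\Big(\int\sqrt{p_{\mathbf S}\,p_{\mathbf S'}}\Big)^n\le\exp\big(-nH^2(P_{\mathbf S},P_{\mathbf S'})/2\big).$$
At most $\ell!\,(\ell d)^s$ tuples lie at distance $s$ from $\mathbf S$. By Theorem 7 and a union bound, recovery is exact with probability at least $1-1/k$ once $n\ge\Lambda\eta^{-2r}\Delta^{-2}$.

For a fixed $\mathbf S$, Lemma 4(3) allows $\Delta=m/\sqrt k$ with probability $1-o(1)$. This gives $n^*\le\Lambda k^{r+1}/m^{r+2}$. Lemma 4(1) allows $\Delta=\eta^r\sqrt k/\Lambda$ for all $\mathbf S$ simultaneously. This gives $n^*_{\rm u}\le\Lambda k^{2r-1}/m^{2r}$. ∎

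## 5 Lower bounds

### 5.1 Splitting a known union

Let $g_u$ be $\eta$ times the $u$th column of $\Phi$, so that $g_u\sim\mathcal N(0,I_m/k)$. Fix $S_3,\dots,S_\ell$ outside $[4k]$.

Let $W\subset[4k]$ have size $2k$. A *half* of $W$ is a $k$-set $S\subset W$, and we write $\bar S=W\setminus S$. Let $Q_S$ be the law of one observation under $(S,\bar S,S_3,\dots,S_\ell)$. For a constant $J\ge r$, put
$$\Gamma_q(S)=\sum_{u\in S}g_u^{\otimes q}-\sum_{u\in\bar S}g_u^{\otimes q},\qquad\Gamma(S)=\big(\kappa_q\Gamma_q(S)\big)_{q=2}^J .$$
Call $S$ *balanced* if $\|\Gamma_2(S)\|_{op}\le10\eta$.

**Lemma 8 (Divergence bound).** *For a suitable $J$, the following holds on an event $\mathcal E$ of probability $1-o(1)$. For every $W$ and every balanced half $S$, there is a law $\tilde Q_S$ within total variation distance $e^{-k^c}$ of $Q_S$. For balanced halves $S,S'$ of the same $W$,*
$$\mathrm{KL}(\tilde Q_S\|\tilde Q_{S'})\le C\,\|\Gamma(S)-\Gamma(S')\|^2\,\|\Gamma(S)+\Gamma(S')\|^2+k^{-4r}.\tag{6}$$

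The proof is in Appendix B. The first norm measures the change of hypothesis. The second measures how far apart the two mixture components are.

**Lemma 9.** *On $\mathcal E$, let $\mathcal A$ be a family of at least $2^{1.9k}$ balanced halves of one set $W$. Suppose the right side of (6) is at most $\delta$ on $\mathcal A$. If $S$ is uniform on $\mathcal A$ and $n\le ck/\delta$, then every estimator is at distance more than $k/2$ from the truth with probability at least $1/2$.*

*Proof.* If the estimator is within distance $k/2$, then $|S\triangle(\hat S_j\cap W)|\le k/2$ for some $j$. One output therefore succeeds for at most $\ell\sum_{i\le k/2}\binom{2k}i\le2^{1.7k}$ halves. By Fano's inequality, the success probability under the laws $\tilde Q_S$ is at most $(n\delta+\log2)/(0.2k\log2)$. Returning to $Q_S$ adds at most $ne^{-k^c}$, which is $o(1)$ since $\delta\ge k^{-4r}$. ∎

### 5.2 Proof of the lower bound on $n^*$

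Take $W=[2k]$ and let $S$ be a uniformly random half, independent of $\Phi$. The means of the summands in $\Gamma_q(S)$ cancel, so
$$\mathbb E\|\Gamma_q(S)\|^2\le2k\,\mathbb E\|g_1\|^{2q}\le Ck\eta^{2q}.$$
By the standard bounds on Gaussian singular values, $S$ is balanced with probability $1-o(1)$. Call $S$ *typical* if it is balanced and
$$\|\Gamma_q(S)\|^2\le C_0k\eta^{2q}\qquad(2\le q\le J).\tag{7}$$
For a large constant $C_0$, with probability at least $0.9$ the event $\mathcal E$ holds and $S$ is typical.

Call $q$ a *low order* if $q<r$ and $\kappa_q\ne0$. The order $2$ is low, and every low order has $m^q\le k^{1-c}$. The *type* of $S$ is the list of entries of $\Gamma_q(S)$ for all low $q$, rounded down to multiples of $k^{-2r}$. Typical halves have at most $\exp(Ck^{1-c}\log k)=e^{o(k)}$ types.

Two typical halves of the same type satisfy $\|\Gamma_q(S)-\Gamma_q(S')\|\le k^{1/2-2r}$ for every low $q$. Together with (7), this gives
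$$\|\Gamma(S)-\Gamma(S')\|^2\le Ck\eta^{2r},\qquad\|\Gamma(S)+\Gamma(S')\|^2\le Ck\eta^4 .$$

Types with fewer than $2^{1.9k}$ typical members account for probability $o(1)$. Given $\Phi$, typicality and any other type, $S$ is uniform on a family to which Lemma 9 applies with $\delta=Ck^2\eta^{2r+4}$. The average error therefore exceeds $1/4$ whenever
$$n\le\frac c{k\eta^{2r+4}}=c\,\frac{k^{r+1}}{m^{r+2}}.\qquad∎$$

### 5.3 Proof of the lower bound on $n^*_{\rm u}$

We now choose $W$ after seeing $\Phi$, so as to make both norms in (6) small. For a $2k$-set $G\subset[4k]$, put
$$\Gamma'_q(G)=\sum_{u\in G}g_u^{\otimes q}-\sum_{u\in[4k]\setminus G}g_u^{\otimes q}.$$
Take $C_0$ large. By Markov's inequality, with probability at least $0.9$ the event $\mathcal E$ holds and at least half of the sets $G$ satisfy (7) with $\Gamma'_q$ in place of $\Gamma_q$. Fix such a $\Phi$ and define types as before. Some type is shared by a family $\mathcal G$ of $2^{4k-o(k)}$ of these sets.

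By (F4), there are at least $2^{7.9k}$ ordered pairs $G,G'\in\mathcal G$ with $|G\cap G'|=k$. For such a pair, put $W=G\triangle G'$ and $S=G\setminus G'$. Then $S$ is a half of $W$, and
$$\Gamma_q(S)=\tfrac12\big(\Gamma'_q(G)-\Gamma'_q(G')\big).$$
This has norm at most $k^{1/2-2r}$ for low $q$, and at most $C\sqrt k\,\eta^q$ for $r\le q\le J$. Hence $S$ is balanced and $\|\Gamma(S)\|^2\le Ck\eta^{2r}$.

The pair is determined by $W$, $S$ and $G\cap G'$. There are at most $2^{4k}$ choices of $W$, and then at most $2^{2k}$ choices of $G\cap G'$. So some $W$ has at least $2^{1.9k}$ distinct halves of this kind. Lemma 9 applies to them with $\delta=Ck^2\eta^{4r}$. Thus $\mathbb E_\Phi\max_{\mathbf S}\operatorname{err}\ge0.45$ whenever
$$n\le\frac c{k\eta^{4r}}=c\,\frac{k^{2r-1}}{m^{2r}}.$$
This completes the proof of Theorem 1. ∎

## 6 Discussion

Both lower bounds hold even when the union of the supports is revealed, so dividing the union already accounts for the full sample complexity. Theorem 7 also gives an upper bound for each instance between the two extremes, in terms of its separation $\Delta$.

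Our estimator is an exhaustive search, and we do not know whether the same rates can be reached in polynomial time. Lemma 5 is proved by compactness, so it gives no explicit dependence on $\ell$. A quantitative version would be the first step toward a growing number of supports. The correct logarithmic factors and the boundary values of $\alpha$ are also left open.

## Appendix A: Remaining proofs from Section 4

### A.1 Proof of Lemma 2

The argument follows the approach to independent columns in [14] and the reduction to flat vectors in [15]. Write $z_u=\phi_u^D$ and $q=|D|$. Since $b\gg\log d$, with probability $1-o(1)$ we have $\|z_u\|=1+o(1)$ for all $u$. It remains to bound the off-diagonal part of the Gram matrix.

For a fixed tensor $y$, the polynomial $\langle z_u,y\rangle$ has degree $q$ and second moment $\|y\|^2/b^q$. By (F1), with $\lambda=(C\log d/b)^{q/2}$,
$$\Pr(|\langle z_u,y\rangle|>\lambda\|y\|)\le d^{-10}.$$
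For a signed sum $y=\sum_{v\in V}\pm z_v$ with $|V|=j$, call $u\notin V$ *exceptional* if $|\langle z_u,y\rangle|>\lambda\|y\|$. By independence, more than $j/2$ indices are exceptional with probability at most $d^{-9j/2}$. There are at most $(2d)^j$ signed sums with $j$ terms. So with probability $1-o(1)$ this happens for no signed sum.

For real $i,j\geq 0$, let $N(j)$ be the largest norm of a signed sum with at most $j$ terms. Let $M(i,j)$ be the largest absolute inner product of two signed sums over disjoint sets of sizes at most $i$ and $j$. Separating the exceptional indices gives
$$M(i,j)\le i\lambda N(j)+M(j,j/2).$$
Iterating, $M(i,j)\le3i\lambda N(j)$ for $j\le i$.

The off-diagonal part of $\|\sum_uw_uz_u\|^2$ equals
$$4\,\mathbb E_I\Big\langle\sum_{u\in I}w_uz_u,\sum_{u\notin I}w_uz_u\Big\rangle,\tag{8}$$
where $I$ is a uniformly random subset. Hence $N(j)^2\le2j+12j\lambda N(j)$, and $N(j)\le\sqrt{2j}+12j\lambda$. For $i,j\le s:=|U|$, it follows that
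$$M(i,j)\le36\sqrt{ij}\,(\lambda\sqrt s+\lambda^2s).$$

Let $w$ be supported on $U$, with sorted absolute values $w_1^*\ge w_2^*\ge\cdots$. Then $w=\sum_i(w_i^*-w_{i+1}^*)\sigma_i$, where $\sigma_i$ has $i$ nonzero entries, all equal to $\pm1$. Moreover,
$$\sum_i(w_i^*-w_{i+1}^*)\sqrt i\le\sum_iw_i^*/\sqrt i\le\|w\|\sqrt{1+\log s}.$$
Decomposing both sums in (8) in this way bounds its absolute value by $C(1+\log s)(\lambda\sqrt s+\lambda^2s)\|w\|^2$. ∎

### A.2 Proof of Lemma 3

Let $f=\eta^{|D|}\langle V,Y^D\rangle$ for a unit tensor $V$. Expand $\mathbb E_Sf^2$ by the moment-cumulant formula over partitions of two copies of $D$. Partitions with a singleton block contribute zero.

A block $E$ inside one copy contracts that copy of $V$ with $\eta^{|E|}K_E(S)$. By (2) and $|E|\ge2$, this tensor has norm at most
$$\eta^{|E|}\sqrt k\,\|K_{E,S}\|_{op}\le2m/\sqrt k+\Lambda k^{1-|E|/2}\le\Lambda .$$
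A block meeting the two copies in nonempty sets $E,E'$ acts between them as the matrix $\eta^{|E|+|E'|}K_{E,S}K_{E',S}^\top$. By (2), its operator norm is at most $\Lambda$. Thus every term is at most $\Lambda$ in absolute value, and $\mathbb E_Sf^2\le\Lambda$.

This gives $\|F(S)\|\le\Lambda$. The second claim follows by taking the supremum over $V$ in the Cauchy–Schwarz bound
$$|\mathbb E_Pf-\mathbb E_Qf|\le H(P,Q)\,(2\mathbb E_Pf^2+2\mathbb E_Qf^2)^{1/2}.\qquad∎$$

### A.3 Proof of Lemma 4

Inverting (1) gives
$$\kappa_r\eta^rK_B(S)=\sum_\pi(-1)^{|\pi|-1}(|\pi|-1)!\bigotimes_{E\in\pi}F(S)_E .$$
The right side is $\Lambda$-Lipschitz in $F(S)$ on the ball that contains all signatures by Lemma 3. Part 1 now follows from (3).

For $|E|=2$ we have $F(S)_E=\eta^2K_E(S)$, so (3) also gives part 2.

In part 3, $K_E(S)-K_E(S')$ has the law of $G_1G_2^\top$, where $G_1,G_2$ are independent $b\times2k$ matrices with i.i.d. $\mathcal N(0,1/b)$ entries. With probability $1-o(1)$, all singular values of $G_1$ are $(1+o(1))\sqrt{2k/b}$. The projection of $G_2^\top$ onto the row space of $G_1$ has squared norm distributed as $\chi^2_{b^2}/b$. Hence $\|G_1G_2^\top\|^2=(2+o(1))k$ with probability $1-o(1)$. Finally, $\eta^2\sqrt k=m/\sqrt k$. ∎

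## Appendix B: Proof of Lemma 8

By convexity of KL divergence, it suffices to treat $\ell=2$.

*Step 1. The event $\mathcal E$.* We require, for all $u\le4k$, all $x\in\mathbb R^m$ and all $2k$-sets $W\subset[4k]$,
$$\|g_u\|\le2\eta,\qquad\sum_{u\le4k}\langle g_u,x\rangle^4\le\frac Ck\|x\|^4,\qquad\sum_{u\in W}g_ug_u^\top\succeq cI.\tag{9}$$
Each bound holds with probability $1-o(1)$. The first follows from the $\chi^2$ tail bound. For the second, Chevet's inequality and Gaussian concentration show that a standard $4k\times m$ Gaussian matrix has $\ell_2\to\ell_4$ norm $O(k^{1/4}+\sqrt m)=O(k^{1/4})$.

For the third, fix $W$ and a unit vector $x$. Then $\sum_{u\in W}\langle g_u,x\rangle^2\le0.02$ with probability at most $(e/100)^k$. Take a union bound over the at most $16^k$ sets $W$ and a $0.01$-net of size $e^{O(m)}$. Extend from the net using $\|(g_u)_{u\le4k}\|_{op}\le3$.

Fix $W$ and multiply the observations by $L=(\frac12\sum_{u\in W}g_ug_u^\top)^{-1/2}$ and by $\eta$. This changes no divergence, and $\|L\|_{op}\le C$. The columns become $a_u=Lg_u$. They satisfy the first two bounds in (9) up to constants, and $\sum_{u\in W}a_ua_u^\top=2I$. For balanced $S$, the matrix $\Omega_S=\sum_{u\in S}a_ua_u^\top$ has $\|\Omega_S-I\|_{op}\le C\eta$. Let $p_S$ be the density of $\sum_{u\in S}\zeta_ua_u$, where the $\zeta_u$ are i.i.d. with law $\nu$.

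*Step 2. The cumulant generating function.* Put $\rho=\sqrt{m\log k}$ and $\tau=m\log k/\sqrt k\le k^{-c}$. The function $\psi(z)=\log\mathbb Ee^{z\zeta}$ is analytic near zero. For $t\in\mathbb C^m$ with $\|t\|\le2\rho$ we have $|a_u^\top t|\le C\tau$, so we may define
$$\Psi_S(t)=\sum_{u\in S}\psi(a_u^\top t)-t^\top t/2 .$$
Since $|\psi'(z)-z|\le C|z|^2$ near zero, on this ball
$$\|\nabla\Psi_S(t)\|\le C\eta\rho+C\Big(\sum_{u\in S}|a_u^\top t|^4\Big)^{1/2}\le C\tau.\tag{10}$$

*Step 3. A formula for the density.* Let $\gamma$ be the standard Gaussian density on $\mathbb R^m$. We claim that for $\|y\|\le\rho$,
$$\frac{p_S(y)}{\gamma(y)}=\int_{\|\xi\|\le\rho}e^{\Psi_S(y+i\xi)}\gamma(\xi)\,d\xi+O(e^{-c\rho^2}).\tag{11}$$

Let $\varphi_\theta(s)=\mathbb Ee^{(\theta+is)\zeta}/\mathbb Ee^{\theta\zeta}$. Uniformly in $|\theta|\le1$,
$$|\varphi_\theta(s)|\le e^{-c\min(s^2,1)},\qquad\int|\varphi_\theta|^2\le C .$$
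Near $s=0$ the first bound follows from Taylor's theorem. Elsewhere it holds because the tilted densities form a compact subset of $L^1$. The second follows from Plancherel's theorem and the boundedness of the density. Together they give $\int|\varphi_\theta|^p\le C/\sqrt p$ for $p\ge4$.

Tilting $p_S$ by $x\mapsto e^{\langle y,x\rangle}$ produces the characteristic function $\chi(\xi)=\prod_{u\in S}\varphi_{\theta_u}(a_u^\top\xi)$, where $\theta_u=a_u^\top y$. Write $\Omega_S^{-1/2}a_u=\sqrt{c_u}\,v_u$ with $\|v_u\|=1$, and put $f_u(s)=|\varphi_{\theta_u}(\sqrt{c_u}\,s)|^{1/(2c_u)}$. Then $\int f_u\le C$ and $\sum_uc_u=m$. By (F3) and a change of variables, $\int|\chi|^{1/2}\le C^m$.

For $\|\xi\|\ge\rho$, shrinking $\xi$ to length $\rho$ shows that $\sum_{u\in S}\min((a_u^\top\xi)^2,1)\ge\rho^2/2$. Therefore
$$\int_{\|\xi\|>\rho}|\chi|\le C^me^{-c\rho^2}.$$

Fourier inversion for the tilted density gives
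$$\frac{p_S(y)}{\gamma(y)}=(2\pi)^{-m/2}e^{\Psi_S(y)}\int e^{-i\langle\xi,y\rangle}\chi(\xi)\,d\xi .$$
The part with $\|\xi\|\le\rho$ is exactly the integral in (11). The rest is $O(e^{-c\rho^2})$, since $|\Psi_S(y)|\le C\tau\rho$ and $\rho^2\gg m$.

*Step 4. Truncation.* Let $t=y+i\xi$, where $y,\xi$ are independent standard Gaussian vectors. Extend $\Psi_S$ to $\mathbb C^m$ by first projecting its argument onto the ball of radius $2\rho$. By (10), the extension is $C\tau$-Lipschitz. Averaging over the rotations $t\mapsto e^{i\omega}t$ shows that its mean is $\Psi_S(0)=0$. Gaussian concentration gives
$$\Pr(|\Psi_S(t)|>x)\le4e^{-cx^2/\tau^2}.\tag{12}$$

Let $\Psi_S^\circ$ be the projection of $\Psi_S$ onto the disc of radius $1/4$, and put $h_S(y)=\mathbb E_\xi e^{\Psi_S^\circ(y+i\xi)}$. This is real by conjugation symmetry, and it lies in $[1/2,2]$.

Both $p_S$ and $\gamma$ are subgaussian laws with bounded constants, so they give mass at most $e^{-c\rho^2}$ to $\{\|y\|>\rho\}$. With (11) and (12), this yields $\|p_S-h_S\gamma\|_1\le e^{-k^c}$. Let $\tilde Q_S$ have density proportional to $\frac12(h_S+h_{\bar S})\gamma$. The normalizing constant is $1+O(e^{-k^c})$, and the total variation claim follows.

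*Step 5. The divergence.* Bounding KL by $\chi^2$ and using Jensen's inequality,
$$\mathrm{KL}(\tilde Q_S\|\tilde Q_{S'})\le C\,\mathbb E\big|e^{\Psi^\circ_S}+e^{\Psi^\circ_{\bar S}}-e^{\Psi^\circ_{S'}}-e^{\Psi^\circ_{\bar S'}}\big|^2+e^{-k^c}.$$
The integrand is bounded. Outside an event of probability $e^{-k^c}$, none of the projections is active.

The function $U=(\Psi_S+\Psi_{\bar S})/2$ depends only on $W$. Put $V_S=(\Psi_S-\Psi_{\bar S})/2$. When no projection is active, the expression inside the modulus is
$$2e^U(\cosh V_S-\cosh V_{S'})=4e^U\sinh\frac{V_S-V_{S'}}2\,\sinh\frac{V_S+V_{S'}}2 .$$
Its modulus is at most $C|V_S-V_{S'}|\,|V_S+V_{S'}|$. By Taylor's theorem,
$$V_S(t)=\frac12\sum_{q=2}^J\frac{\kappa_q}{q!}\big\langle L^{\otimes q}\Gamma_q(S),t^{\otimes q}\big\rangle+O\big(k(C\tau)^{J+1}\big).$$
Choose $J$ so that the remainder is at most $k^{-4r}$.

A real symmetric tensor $T$ of order $q$ satisfies $\mathbb E|\langle T,t^{\otimes q}\rangle|^2=2^qq!\,\|T\|^2$. By (F1), the polynomial parts of $V_S\pm V_{S'}$ therefore have $L^4$ norm at most $C\|\Gamma(S)\pm\Gamma(S')\|$. The Cauchy–Schwarz inequality gives (6). ∎

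## Appendix C: Useful lemmas

Gaussian concentration, Chevet's inequality and the singular value bounds can be found in [16]. We also use the following.

**(F1) Gaussian polynomials** [17, 18]. Let $f$ be a real polynomial of degree at most $q$ in independent standard Gaussian variables, with $\mathbb Ef^2=1$. Then $\|f\|_{L^p}\le(p-1)^{q/2}$ for $p\ge2$. Also $\Pr(|f|\le\epsilon)\le Cq\epsilon^{1/q}$, with $C$ absolute.

**(F2) Fourth moment theorem** [19, 20]. Fix $r\ge2$. Consider a sequence of random vectors of fixed length whose coordinates are orthonormal elements of the $r$th Wiener chaos. Suppose the symmetric kernel $f$ of each coordinate satisfies $\|f\otimes_pf\|\to0$ for $1\le p<r$, where $\otimes_p$ contracts $p$ indices. Then the vectors converge in law to a standard Gaussian vector.

**(F3) Geometric Brascamp–Lieb inequality** [21]. If unit vectors $v_u\in\mathbb R^m$ and weights $c_u>0$ satisfy $\sum_uc_uv_uv_u^\top=I$, then for integrable $f_u\ge0$,
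$$\int\prod_uf_u(\langle v_u,x\rangle)^{c_u}dx\le\prod_u\Big(\int f_u\Big)^{c_u}.$$

**(F4) Frankl–Rödl theorem, counting form** [12]. For every $\delta>0$ there is $\epsilon>0$ such that the following holds for large $k$. Any family of at least $2^{(4-\epsilon)k}$ subsets of $[4k]$ of size $2k$ contains at least $2^{(8-\delta)k}$ ordered pairs whose intersection has size exactly $k$.
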